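# A corrected converse for lossy source coding with complementary delivery

Claude

*Autonomous unpublished manuscript*

**Summary.** Two correlated finite memoryless sources are encoded together, and each of two decoders knows one source and reproduces the other. Kimura and Uyematsu stated that the optimal rate $R$ equals a single-letter expression $R^*$. We show that this is false in general and prove a converse that replaces it. The worst case of $R/R^*$ lies between $39/59>0.66$ and $\sqrt3-1<0.733$. When both conditional rate-distortion functions equal $R_0>0$ and $R^*=(1+d)R_0$, we have $R\ge(1+d^2/2-2d^3/3)R_0$, and the coefficient $1/2$ is optimal. At such distortion pairs the cut-set bound is therefore tight if and only if it equals $R^*$. It fails to be tight for a binary source under Hamming distortion. The converse extends to two decoders with arbitrary side information.

## 1. Introduction

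Coding with side information at the decoder goes back to Slepian and Wolf [1] and, for lossy reproduction, to Wyner and Ziv [2]. Heegard and Berger [3] gave an achievable rate for two decoders with different side information. Their rate is optimal for degraded side information [3] and for several other classes [7], [8]. Unal and Wagner [9] derived general lower bounds by linear programming. For decoders that want functions of the source, Sun and Jafar [10] gave a converse that is tight for linear problems but not in general.

In the *complementary delivery network*, which arose in the study of satellite communication [4], each decoder holds the source wanted by the other. Kimura and Uyematsu [5] stated that its rate-distortion function $R$ equals a single-letter expression $R^*$. Their direct part gives $R\le R^*$, but their converse has a gap (Section 3.1). Timo, Grant and Kramer [6] treated $R^*$ as an upper bound. They solved several cases, including the doubly symmetric binary source, and asked whether the cut-set bound is always tight. To our knowledge, that bound has remained the best general converse for this network. It guarantees only $R\ge R^*/2$.

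This paper gives a converse that has no dependence on alphabet sizes, together with sources on which block codes beat $R^*$ by a constant factor. The two results match to leading order when the two cut-set terms are equal and $R^*$ is close to them. We do not determine the exact worst case of $R/R^*$.

Several earlier ideas are used. The converse differentiates an entropy with respect to erasure probabilities, as in the area theorem for EXIT functions [12]. It reveals randomly chosen inputs of the two parties, as in Raz's parallel repetition theorem [13]. In the examples, a reproduction lists source symbols from a whole block, as the answers do in the games of Feige and Verbitsky [14]. A one-time authentication code [15] ties this list to the decoder's own symbol. A related multi-letter gain, for broadcast channels, was recently found by Huang, Liu and Liu [11].

Section 2 fixes notation. Section 3 states the main results and relates them to earlier work. Section 4 extends the converse to arbitrary side information, and Section 5 proves the theorems.

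## 2. Preliminaries

All alphabets are finite, including reconstruction alphabets, and all sources are memoryless. Logarithms are natural, and $h$ is the binary entropy function. We write $\mathcal I_k=\{1,\dots,k\}$ and $\bar\lambda=1-\lambda$, and $t^+=\max\{t,0\}$.

The distortion functions are $\Delta_X:\mathcal X\times\hat{\mathcal X}\to[0,\infty)$ and $\Delta_Y:\mathcal Y\times\hat{\mathcal Y}\to[0,\infty)$. The distortion of a block is the average over its letters. Distortion levels are always assumed feasible, that is, $D_X\ge E[\min_{\hat x}\Delta_X(X,\hat x)]$ and likewise for $D_Y$.

## 3. Complementary delivery

### 3.1 Problem formulation

**Definition 1** (Optimal rate). A code of length $n$ maps $(X^n,Y^n)$ to a message $A\in\mathcal I_{M_n}$. Decoder 1 reproduces $X^n$ from $(A,Y^n)$, and decoder 2 reproduces $Y^n$ from $(A,X^n)$. The rate $R$ is the infimum of $\limsup\frac1n\log M_n$ over sequences of codes whose expected distortions have upper limits at most $D_X$ and $D_Y$.

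**Definition 2** (One-description rate).
$$R^*=\min_{P_{U|XY}}\max\{I(X;U|Y),\,I(Y;U|X)\},$$
where $U$ must admit functions $\phi_1,\phi_2$ with
$$E[\Delta_X(X,\phi_1(U,Y))]\le D_X,\qquad E[\Delta_Y(Y,\phi_2(U,X))]\le D_Y .$$

We allow any finite alphabet for $U$. The minimum is attained, since $U$ may be replaced by the pair of maps $(\phi_1(U,\cdot),\phi_2(U,\cdot))$.

**Definition 3** (Cut-set bound). Let $R_1=\min I(X;\hat X|Y)$ and $R_2=\min I(Y;\hat Y|X)$ be the conditional rate-distortion functions at $D_X$ and $D_Y$. The cut-set bound is $R\ge\max\{R_1,R_2\}$. A problem is *balanced* if $R_1=R_2>0$, and the common value is then written $R_0$.

Theorem 1 of [5] asserts that $R=R^*$. Its converse takes $U_k=(A,X^{k-1},Y^{k-1})$ and replaces the decoder's input $Y_{k+1}^n$ by a string chosen from $(U_k,Y_k)$. This does not increase the distortion if $Y_{k+1}^n$ is independent of $X_k$ given $(U_k,Y_k)$. A joint encoder need not satisfy that condition.

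### 3.2 Statement of results

**Theorem 1** (Converse). *For every source, distortion functions and distortion pair with $R^*>0$,*
$$R\ \ge\ R^*\exp\left(\frac{\min\{R_1,R_2\}}{R^*}-1\right),\tag{1}$$
$$R\ \ge\ \frac{39}{59}\,R^*.\tag{2}$$

**Theorem 2** (Codes that beat the one-description rate). *Fix integers $1\le s<k$. For every sufficiently large prime $q$, there are a source and $\{0,1\}$-valued distortion functions such that, at $D_X=D_Y=0$,*
$$R_1=R_2=(k-1)\log q,\tag{3}$$
$$R\le\left(k-1+\frac{s(s+1)}{2k}\right)\log q,\tag{4}$$
$$R^*\ge(k-1+s)\log q-O(\log\log q).\tag{5}$$
*The implied constant depends only on $k$.*

Already $k=2$, $s=1$ gives $R\le(3/4+o(1))R^*$. The cardinality restriction on $U$ in [5] can only increase $R^*$, so the theorem of [5] also fails as printed.

The following lemmas relate these results to the known bounds.

**Lemma 1** (Worst-case ratio). *Over all problems with $R^*>0$,*
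$$\frac{39}{59}\le\inf\frac{R}{R^*}\le\sqrt3-1 .$$

*Proof.* The lower bound is (2). In Theorem 2, let $q\to\infty$ and then $k\to\infty$ with $s/(k-1)\to d$. The resulting bound on the ratio tends to $(1+d^2/2)/(1+d)$, which equals $\sqrt3-1$ at $d=\sqrt3-1$. ∎

**Lemma 2** (Quadratic law for the loss over the cut-set bound). *For $0<d<1$, let $\ell(d)$ be the infimum of $(R-R_0)/R_0$ over balanced problems with $R^*\ge(1+d)R_0$. Then*
$$\frac{d^2}{2}-\frac{2d^3}{3}\ \le\ \ell(d)\ \le\ \frac{d^2}{2}.$$

*Proof.* Put $F(x)=xe^{1/x-1}$. Then $F(1)=1$, and for $t\ge0$,
$$F'(1+t)=\frac{t}{1+t}e^{-t/(1+t)}\ge\frac{t}{(1+t)^2}\ge t-2t^2 .$$
In particular $F$ increases on $[1,\infty)$, so (1) gives $R/R_0\ge F(1+d)$. Integration yields the lower bound, for every $d\ge0$.

For the upper bound, take $s=\lfloor d(k-1)\rfloor+1$ in Theorem 2. For large $q$ we have $R^*\ge(1+d)R_0$, while $(R-R_0)/R_0\le s(s+1)/(2k(k-1))$. Now let $k\to\infty$. ∎

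**Lemma 3** (Tightness of the cut-set bound). *In a balanced problem, $R=R_0$ if and only if $R^*=R_0$.*

*Proof.* We have $R_0\le R\le R^*$. If $R^*>R_0$, then $R\ge R_0F(R^*/R_0)>R_0$. ∎

The next lemma answers the question of [6] with binary alphabets.

**Lemma 4** (A binary source with a rate loss). *Let*
$$P_{XY}(0,0)=0.4,\quad P_{XY}(0,1)=0.1,\quad P_{XY}(1,0)=0.15,\quad P_{XY}(1,1)=0.35,$$
*with Hamming distortions and $D_Y=1/6$. There is $D_X\in(1/6,1/5)$ for which $R>\max\{R_1,R_2\}$.*

*Proof.* All conditional probabilities of the source are at least $1/5$. Hence $R_1=H(X|Y)-h(D_X)$ and $R_2=H(Y|X)-h(D_Y)$ for distortions up to $1/5$. The problem is balanced when
$$h(D_X)-h(1/6)=H(X)-H(Y)=\log2-h(0.45).$$
The right side lies in $(0,0.01)$, and $h(1/5)-h(1/6)>0.04$. So a solution $D_X\in(1/6,1/5)$ exists.

Suppose that $U$ attains $R^*=R_0$. Then $H(X|UY)\ge h(D_X)$. By strict concavity of $h$, the error probability of decoder 1 is exactly $D_X$ given every $(u,y)$ of positive probability. The same holds for decoder 2 with $D_Y$.

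Thus each $Q=P_{XY|U=u}$ has full support, and
$$\log\frac{Q(0,0)Q(1,1)}{Q(0,1)Q(1,0)}\in\left\{0,\ \pm2\log\frac{1-D}{D}\right\}$$
for both $D=D_X$ and $D=D_Y$. Since $D_X\ne D_Y$, this logarithm is zero. So $X$ and $Y$ are independent given $u$, and their less likely symbols have probabilities $D_X$ and $D_Y$. It follows that
$$\Pr\{X\ne Y\}\ge D_X(1-D_Y)+D_Y(1-D_X)>5/18,$$
whereas $\Pr\{X\ne Y\}=1/4$. Hence $R^*>R_0$, and Lemma 3 applies. ∎

## 4. Extension to arbitrary side information

Let $Z=(S,X,Y)$ be any source. The encoder now observes $S^n$, decoder 1 observes $Y^n$, and decoder 2 observes $X^n$. Each decoder has finitely many jointly feasible distortion criteria, which depend on $S$ and its own reproduction. Define $R$ as before. Section 3 is the case $S=(X,Y)$.

**Definition 4** (Heegard–Berger rate). An *auxiliary* is a finite random variable $U$ such that $U-S-(X,Y)$ is a Markov chain. Put
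$$r_1(U)=I(S;U|Y),\qquad \rho_1(U)=\inf_V I(S;V|UY).$$
The infimum is over all $V$ such that $(U,V)$ is an auxiliary and some function of $(U,V,Y)$ meets the criteria of decoder 1. We call such $V$ *feasible for $U$*. Define $r_2,\rho_2$ in the same way, using $X$ and decoder 2. Let $R_j=\rho_j(\text{constant})$ and
$$K=\inf_U\big[\max\{r_1(U),r_2(U)\}+\rho_1(U)+\rho_2(U)\big].$$

Here $R_1,R_2$ are the Wyner–Ziv functions, which agree with Definition 3 when $S=(X,Y)$. The two-decoder bound of [3] is $R\le K$; see also [7, Proposition 3].

**Theorem 3** (Converse for two decoders). *If $K>0$, then (1) and (2) hold with $K$ in place of $R^*$. If $X$ and $Y$ are functions of $S$, then*
$$K=\min_U\max\{I(S;U|Y),I(S;U|X)\},\tag{6}$$
*where the minimum is over those $U$ for which functions of $(U,Y)$ and $(U,X)$ meet the respective criteria.*

Theorem 1 is the case $S=(X,Y)$. Theorem 3 also covers the generalized networks of [5] with any number of sources and two decoders.

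## 5. Proof of theorems

### 5.1 Theorems 1 and 3: auxiliary random variables

We first prove (6), using the functional representation argument [16]. The inequality "$\le$" is immediate.

For the other inequality, fix $U$ and let $V,V'$ be feasible for $U$ at decoders 1 and 2. Form $\tilde V=(\tilde V_y)_{y\in\mathcal Y}$ by setting $\tilde V_Y=V$ and drawing each other entry independently from $P_{V|U,Y=y}$, with an arbitrary law where this is undefined. Then $\tilde V$ is independent of $Y$ given $U$. Since $Y$ is a function of $S$,
$$I(S;\tilde V|U)=I(S;V|UY).$$
Form $\tilde V'$ in the same way, conditionally independent of $\tilde V$ given $(S,U)$. The variable $\tilde U=(U,\tilde V,\tilde V')$ serves both decoders, and
$$r_j(\tilde U)\le r_j(U)+I(S;\tilde V\tilde V'|U)\le r_j(U)+I(S;V|UY)+I(S;V'|UX).$$
Taking infima proves (6). We now return to a general source $Z$.

**Lemma 5.**

1. *If $U'$ is obtained from an auxiliary $U$ using independent randomness, then $\rho_j(U)\le\rho_j(U')$. In particular $\rho_j(U)\le R_j$.*
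2. *$r_j(U)+\rho_j(U)\ge R_j$, and $\max\{R_1,R_2\}\le K\le R_1+R_2$.*
3. *There is $\lambda\in[0,1]$ such that every auxiliary $U$ satisfies*
$$K\le\lambda r_1(U)+\bar\lambda r_2(U)+\rho_1(U)+\rho_2(U).\tag{7}$$

*Proof.* For part 1, take $V$ feasible for $U'$ and generate it from $(S,U')$ alone. Then $(U',V)$ is feasible for $U$, and
$$I(S;U'V|UY)=H(V|UU'Y)-H(V|SU')\le I(S;V|U'Y).$$

For part 2, if $V$ is feasible for $U$, then $(U,V)$ is feasible for a constant. The upper bound on $K$ follows by taking $U$ constant.

For part 3, consider the pairs that dominate $(r_1+\rho_1+\rho_2,\ r_2+\rho_1+\rho_2)$ for some $U$. This set is convex by time sharing, and it is disjoint from $(-\infty,K)^2$. A separating line has a nonnegative normal, which we scale to $(\lambda,\bar\lambda)$. ∎

By the support lemma, the auxiliary alphabets in Definition 4 can be bounded independently of the distortion levels [7], [17]. By compactness, the values of $K,R_1,R_2$ at levels increased by $\gamma$ converge to their original values as $\gamma\downarrow0$. It therefore suffices to fix one code that meets the criteria and to prove both inequalities for its rate $R_c=\frac1n\log M_n$.

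Let $\alpha,\beta\ge0$ with $\alpha+\beta\le1$. Independently of the source, draw i.i.d. labels $\tau_1,\dots,\tau_n$ equal to $1,2,0$ with probabilities $\alpha,\beta,1-\alpha-\beta$. Put
$$\Omega_i=\begin{cases}(1,Y_i),&\tau_i=1,\\(2,X_i),&\tau_i=2,\\(0,Z_i),&\tau_i=0,\end{cases}
\qquad\psi(\alpha,\beta)=\frac1nH(A|\Omega^n).$$
The function $\psi$ is a polynomial, and subscripts denote its partial derivatives. Write $f(\alpha)=\psi(\alpha,0)$ and $g(\beta)=\psi(0,\beta)$. Then $f(0)=g(0)=0$ and $f(1),g(1)\le R_c$.

Let $J$ be uniform on $\mathcal I_n$ and independent of everything else. Then
$$U_{\alpha\beta}=(J,A,\Omega_{-J})$$
is an auxiliary for $Z_J$, where $\Omega_{-i}$ omits coordinate $i$. We abbreviate $\rho_j(U_{\alpha\beta})$ to $\rho_j(\alpha,\beta)$.

**Lemma 6.** *We have $r_1(U_{\alpha\beta})=\psi_\alpha$ and $r_2(U_{\alpha\beta})=\psi_\beta$, and*
$$\rho_1(\alpha,\beta)\le\delta_1(\alpha,\beta):=f'(\alpha)-\psi_\alpha,\qquad
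\rho_2(\alpha,\beta)\le\delta_2(\alpha,\beta):=g'(\beta)-\psi_\beta.\tag{8}$$
*Moreover $f'\ge R_1$ and $g'\ge R_2$. The functions $\psi,\rho_1,\rho_2$ are nondecreasing in each variable.*

*Proof.* Differentiating the product law of the labels gives
$$\psi_\alpha=\frac1n\sum_i\big[H(A|\Omega_{-i}Y_i)-H(A|\Omega_{-i}Z_i)\big]
=\frac1n\sum_iI(Z_i;A\Omega_{-i}|Y_i)=r_1(U_{\alpha\beta}).$$
Let $V=(Z_i:i\ne J,\ \tau_i=2)$. The triple $(U_{\alpha\beta},V,Y_J)$ determines $(J,A,Y^n)$ and hence the $J$th output of decoder 1. So $V$ is feasible.

At each $i\ne J$, the pair $(U_{\alpha\beta},V)$ reveals $Y_i$ with probability $\alpha$ and $Z_i$ otherwise. Therefore $I(S_J;U_{\alpha\beta}V|Y_J)=r_1(U_{\alpha0})=f'(\alpha)$. The chain rule gives the first inequality in (8), and part 2 of Lemma 5 then gives $f'\ge R_1$. Decoder 2 is symmetric.

The function $\psi$ is monotone because its partial derivatives are mutual informations. Finally, $\alpha$ or $\beta$ can be increased by randomly relabeling coordinates that have label $0$ and discarding the corresponding information. Part 1 of Lemma 5 gives the monotonicity of $\rho_j$. ∎

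### 5.2 Theorems 1 and 3: the first inequality

Put $a=1-R_1/K$ and $b=1-R_2/K$. By Lemma 5, $a,b\ge0$ and $a+b\le1$. Lemma 6 gives $R_c\ge\max\{R_1,R_2\}$, so the claim holds if $a=0$ or $b=0$. Assume that both are positive.

For $\xi,\eta\in[0,1]$, set
$$\alpha=1-e^{-a\xi},\qquad\beta=1-e^{-b\eta}.$$
Since $\alpha\le a\xi$ and $\beta\le b\eta$, we have $\beta\le(1-\alpha)\eta$ and $\alpha\le(1-\beta)\xi$. By (7), (8) and monotonicity,
$$\begin{aligned}
K&\le\lambda\,[f'(\alpha)+\rho_2(\alpha,\beta)]+\bar\lambda\,[g'(\beta)+\rho_1(\alpha,\beta)]\\
&\le\lambda\,[f'(\alpha)+\delta_2(\alpha,(1-\alpha)\eta)]+\bar\lambda\,[g'(\beta)+\delta_1((1-\beta)\xi,\beta)].
\end{aligned}\tag{9}$$

We integrate the last line over the unit square. Since $\psi(\alpha,1-\alpha)\ge g(1-\alpha)$,
$$\int_0^1\delta_2(\alpha,(1-\alpha)\eta)\,d\eta
=\frac{g(1-\alpha)-\psi(\alpha,1-\alpha)+f(\alpha)}{1-\alpha}\le\frac{f(\alpha)}{1-\alpha}.$$
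Also
$$\frac{d}{d\xi}\big[e^{a\xi}f(\alpha)\big]=a\left[f'(\alpha)+\frac{f(\alpha)}{1-\alpha}\right].$$
The first bracket in the last line of (9) therefore integrates to at most
$$\frac{e^af(1-e^{-a})}{a}\le\frac{e^aR_c-R_1}{a},$$
where we used $f'\ge R_1$ and $f(1)\le R_c$. Likewise, the second bracket integrates to at most $(e^bR_c-R_2)/b$.

One of these two numbers is at least $K$. Because $aK+R_1=bK+R_2=K$, we obtain $R_c\ge Ke^{-\max\{a,b\}}$. This is (1). ∎

### 5.3 Theorems 1 and 3: the second inequality

We need an elementary estimate.

**Lemma 7.** *Let $0<\theta\le1$ and $z=1+\theta$. For every $w>0$,*
$$1.95\,w+\theta\sum_{j\ge1}(1-wz^j)^+\ge0.95 .$$

*Proof.* The left side is convex and piecewise linear in $w$, and it tends to infinity as $w\to0$ or $w\to\infty$. Its minimum is thus at a breakpoint $w=z^{-l-1}$ with $l\ge0$ an integer. There the claim reads
$$l\theta+z^{-l}+1.95\,z^{-l-1}\ge1.95 .\tag{10}$$
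For $l=0$ this follows from $z\le2$. For $l=1$ it follows from
$$z^3-2.95z^2+z+1.95=(z-1.78)^2(z+0.61)+0.0032z+0.017276>0 .$$

For $l\ge2$, convexity and $e^t\ge1+t$ give
$$z^{-l}+1.95z^{-l-1}\ge2.95\,z^{-l-2/3}\ge1+\log2.95-(l+\tfrac23)\log z .$$
With $x=2/(3l)$, the function $(l+\frac23)\log(1+\theta)-l\theta$ is largest at $\theta=x$. Its value there is
$$l\,[(1+x)\log(1+x)-x]\le lx^2/2\le1/9 .$$
Since $1+\log2.95-1/9>1.95$, (10) follows. ∎

By symmetry we may assume $\lambda\ge1/2$. The argument below uses only two properties of $K$, namely (7) and $K\le R_1+R_c$. If $\lambda=1$, both remain true with $(\lambda,K)$ replaced by $(\lambda',\lambda'K)$ for $\lambda'<1$, and we can let $\lambda'\to1$ at the end. So assume $\lambda<1$, and put
$$\theta=\bar\lambda/\lambda,\qquad\Gamma=R_c+R_1-K\ge0,\qquad\chi(u)=\int_{1-u}^1(f'(\alpha)-R_1)\,d\alpha\ge0 .$$

Substituting (8) in (7) gives
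$$\bar\lambda\psi_\alpha+\lambda\psi_\beta\le f'(\alpha)+g'(\beta)-K.\tag{11}$$
Using $\rho_1\le R_1$ in place of the first bound in (8) gives
$$\lambda(\psi_\beta-\psi_\alpha)\le R_1+g'(\beta)-K.\tag{12}$$

Fix $u\in(0,1]$. Integrate (11) along $(1-u+\bar\lambda t,\lambda t)$ for $0\le t\le u$. Then integrate (12) along $(1-\lambda t,\lambda t)$ for $u\le t\le1/\lambda$. These segments form a path from $(1-u,0)$ to $(0,1)$, so
$$g(1)-f(1-u)\le\frac{\chi(u)-\chi(\lambda u)}{\bar\lambda}+\frac{g(1)+R_1-K}{\lambda}.$$
Now use $f(1-u)=f(1)-uR_1-\chi(u)$ and $\lambda f(1)+\bar\lambda g(1)\le R_c$. Rearranging gives
$$\frac{\chi(u)}{u}-\frac{\chi(\lambda u)}{\lambda u}\ge\theta\left(R_1-\frac{\Gamma}{\lambda u}\right).$$

Sum over $u=1,\lambda,\lambda^2,\dots$ for as long as the right side is positive. Since $\chi(1)\le R_c-R_1$ and $1/\lambda=1+\theta$,
$$R_c-R_1\ge\theta\sum_{j\ge1}\big(R_1-\Gamma(1+\theta)^j\big)^+ .$$
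If $R_1=0$, then $K\le R_c$ and we are done. Otherwise $\Gamma>0$, because the sum is finite. Lemma 7 with $w=\Gamma/R_1$ gives
$$R_c-R_1+1.95\,\Gamma\ge0.95\,R_1,$$
which is $2.95R_c\ge1.95K$. This proves (2), and with it Theorems 1 and 3. ∎

### 5.4 Theorem 2: the source

Let $q>k$ be a large prime, and put
$$\mathbb F=\mathbb F_q,\quad\mathcal P=\mathbb F^s,\quad L=\lceil\log q\rceil\ge s,\quad N_0=q^{s+k-1},\quad N=N_0q^L .$$
Identify $\mathcal P$ with a subset of a field $\mathbb K$ of size $q^L$.

For $a=(a_1,\dots,a_k)\in\mathcal P^k$, define the checksum
$$\sigma(a)=\Big(\sum_{j=1}^kj^ra_{j,t}\Big)_{0\le r<t\le s}\in\Sigma:=\mathbb F^{s(s+1)/2},$$
where $a_{j,t}$ is the $t$th component of $a_j$.

**Lemma 8.** *If $\sigma(a)$ and all but $\nu+1$ of the vectors $a_j$ are given, then each remaining vector has at most $q^\nu$ possible values.*

*Proof.* For $t>\nu$, the equations with $r=0,\dots,\nu$ form an invertible Vandermonde system for the unknown $t$th components. Only components $t\le\nu$ can remain undetermined. ∎

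For every ordered pair $i\ne j$ in $\mathcal I_k$, take a table
$$G_{ij}:\mathcal I_N\times\Sigma\times\mathcal P\to\mathbb F .$$
The tables will be chosen in Lemma 9. Let the following variables be independent and uniform:
$$\Lambda\in\mathcal I_k,\quad P\in\mathcal P,\quad W,Q\in\mathbb F^{k-1},\quad T\in\mathcal I_N,\quad C=(C_0,C_1)\in\mathbb K^2 .$$
When the *label* $\Lambda$ equals $i$, the components of $W$ and $Q$ are indexed by $\mathcal I_k\setminus\{i\}$. The source is
$$X=(\Lambda,P,W,C_0+C_1P),\qquad Y=(\Lambda,T,Q,C).$$

A reproduction of $X$ has the form $\hat x=(i,\sigma,(t_j,b_j)_{j\ne i})$, with $\sigma\in\Sigma$, $t_j\in\mathcal I_N$ and $b_j\in\mathbb F$. Its distortion is $0$ if
$$\Lambda=i,\qquad W_j+G_{ji}(t_j,\sigma,P)=b_j\quad(j\ne i),\tag{13}$$
and $1$ otherwise.

A reproduction of $Y$ has the form $\hat y=(i,a,v,(c_j)_{j\ne i})$, with $a\in\mathcal P^k$, $v\in\mathbb K$ and $c_j\in\mathbb F$. Its distortion is $0$ if
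$$\Lambda=i,\qquad C_0+C_1a_i=v,\qquad Q_j+G_{ij}(T,\sigma(a),a_j)=c_j\quad(j\ne i),\tag{14}$$
and $1$ otherwise. Condition (13) involves only $(X,\hat x)$, and (14) involves only $(Y,\hat y)$.

We check (3). At zero distortion, $(\hat X,P)$ determines $W$, so
$$I(X;\hat X|Y)\ge I(W;\hat X|YP)=(k-1)\log q .$$
Equality is attained by fixing $\sigma$ and the $t_j$ and describing the $b_j$. Similarly, $(\hat Y,T)$ determines $Q$, so
$$I(Y;\hat Y|X)\ge I(Q;\hat Y|XT)=(k-1)\log q .$$
Equality is attained with $a=(P,\dots,P)$ and $v=C_0+C_1P$.

### 5.5 Theorem 2: lower bound on the one-description rate

Put $m=\lceil(\log q)^3\rceil$ and $B=e\,m^{k-1}$. For a fixed label $i$, we use the following terms.

- A *curve* is the set of $(p,w)\in\mathcal P\times\mathbb F^{k-1}$ that satisfy the equations in (13) for one reproduction $\hat x$. It has exactly one point for each $p$.
- A *rule* is a partial map $(p,w)\mapsto(a,c)\in\mathcal P^k\times\mathbb F^{k-1}$ with $a_i=p$.
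- A point in the domain of a rule is *matched* by $t\in\mathcal I_N$ if $G_{ij}(t,\sigma(a),a_j)=c_j$ for all $j\ne i$.
- An index $t$ is *bad* for a rule if some curve contains more than $B$ points matched by $t$.

**Lemma 9.** *For large $q$, the tables can be chosen so that, for every label, every rule has fewer than $N_0$ bad indices.*

*Proof.* Choose all table entries independently and uniformly. Fix $i$ and condition on the tables $G_{ji}$, $j\ne i$. This fixes the curves, of which there are at most $N_1=|\Sigma|(Nq)^{k-1}$. The tables $G_{ij}$, $j\ne i$, remain independent and uniform.

Fix a rule, a curve and an index $t$, and let $\mu$ be the number of matched points on the curve. Condition on the event that given points $x_1,\dots,x_{l-1}$ are matched, assuming it has positive probability. This event prescribes at most $l-1$ entries of each $G_{ij}(t,\cdot,\cdot)$, and leaves the others independent and uniform.

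Classify each candidate point $x_l$ by recording, for every $j\ne i$, either which prescribed entry its address $(\sigma(a),a_j)$ selects, or that the address is new. There are at most $l^{k-1}$ classes. A point with $\nu$ new addresses is matched with conditional probability at most $q^{-\nu}$.

Its class has at most $q^\nu$ points. Indeed, if $\nu=k-1$, the whole curve has only $q^s\le q^{k-1}$ points. If $\nu<k-1$, the class determines $\sigma(a)$ and all but $\nu+1$ of the $a_j$. Lemma 8 then leaves at most $q^\nu$ values of $p=a_i$, and each value gives one point on the curve.

The conditional mean of $\mu$ is therefore at most $l^{k-1}$. Expanding $\mu^m$ as a sum over $m$-tuples of points gives
$$E[\mu^m]\le\prod_{l=1}^ml^{k-1}\le m^{(k-1)m}.$$
By Markov's inequality, $\Pr\{\mu>B\}\le e^{-m}$.

For a fixed rule, each $t$ is thus bad with probability at most $N_1e^{-m}$, independently over $t$. There are at most $(1+q^{sk+k-1})^{N_0}$ rules. A union bound over labels, rules and sets of $N_0$ indices bounds the failure probability by
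$$k\left[(1+q^{sk+k-1})\,NN_1e^{-m}\right]^{N_0}.$$
This tends to zero, since $\log(NN_1)=O((\log q)^2)$. ∎

Fix such tables, and let $U,\phi_1,\phi_2$ attain $R^*$. Conditions (13) and (14) then hold almost surely. We may assume
$$I(Y;U|X)\le2k\log q,\tag{15}$$
since otherwise (5) is immediate.

Let $E_1$ be the event that the reproduction $\phi_2(U,X)$ has $a_\Lambda\ne P$. This event is determined by $(U,X)$. When it occurs, $(U,X)$ gives the values of $p\mapsto C_0+C_1p$ at two distinct points, and so determines $C$. Given $X$ alone, $C$ is uniform on $q^L$ values. Hence
$$\Pr\{E_1\}\,L\log q\le I(C;U|X),$$
and (15) gives $\Pr\{E_1\}\le2k/L$.

Each value of $O=(U,\Lambda,Q,C)$ defines a rule for the label $\Lambda$. At the point $(p,w)$, evaluate
$$\phi_2\big(U,(\Lambda,p,w,C_0+C_1p)\big)=(i,a,v,c).$$
The rule outputs $(a,c-Q)$ if $i=\Lambda$ and $a_\Lambda=p$, and is undefined otherwise.

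Let $E_2$ be the event that $T$ is bad for this rule. By Lemma 9,
$$H(T|O)\le\log2+\log N-\Pr\{E_2\}\,L\log q .$$
Since $T$ is independent of $(X,Q,C)$,
$$I(T;O)\le I(T;U|XQC)\le I(Y;U|X).$$
Together with (15), this gives $\Pr\{E_2\}\le(2k+1)/L$.

The pair $(U,Y)$ determines the rule, the index $T$, and the curve of $\phi_1(U,Y)$. The point $(P,W)$ is one of the $q^s$ points of that curve. Outside $E_1\cup E_2$, it is one of at most $B$ matched points. Since $(Y,P,W)$ determines $X$,
$$H(X|UY)\le\log2+\log B+\frac{4k+1}{L}\,s\log q=O(\log\log q).$$
Finally $H(X|Y)=(k-1+s)\log q$, and $R^*\ge I(X;U|Y)$ proves (5).

### 5.6 Theorem 2: direct part

*Grouping.* The encoder and both decoders know all labels. They form groups of $k$ positions, the $l$th group consisting of the $l$th occurrence of each label. Within a group, the superscript $(i)$ refers to the position with label $i$.

*Encoding.* For each group, put $a=(P^{(1)},\dots,P^{(k)})$. The encoder sends $\sigma=\sigma(a)$ and
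$$M_{ij}=Q^{(i)}_j+G_{ij}(T^{(i)},\sigma,P^{(j)})+W^{(j)}_i\qquad(i\ne j).$$

*Decoding: decoder 1.* This decoder knows every $T^{(i)}$ and $Q^{(i)}$. At the position with label $j$, it outputs
$$\big(j,\ \sigma,\ (T^{(i)},\,M_{ij}-Q^{(i)}_j)_{i\ne j}\big),$$
which satisfies (13).

*Decoding: decoder 2.* This decoder knows $a$, every $W^{(j)}$, and the last component $v^{(i)}$ of $X^{(i)}$. At the position with label $i$, it outputs
$$\big(i,\ a,\ v^{(i)},\ (M_{ij}-W^{(j)}_i)_{j\ne i}\big),$$
which satisfies (14).

*Distortion evaluation.* Grouped positions have zero distortion, and the other positions are reproduced arbitrarily. By the law of large numbers, the expected fraction of ungrouped positions tends to zero. So do both expected distortions.

*Rate evaluation.* There are at most $n/k$ groups, and each uses $k(k-1)+s(s+1)/2$ elements of $\mathbb F$. Padding the message to a fixed length gives (4), which completes the proof of Theorem 2. ∎
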